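# The Computational Price of Poisoned Data in Resilience Assessment against Sparse Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise an efficient data-driven certificate of sparse observability can tolerate. The data are $m$ output trajectories of an unknown stable linear system of known order. No state is measured, the noise is at most $\eta$ in Hankel norm, and models may have complex coefficients. Efficient means polynomial time in the data size and $1/\eta$, for fixed $m$. Let $r$ be the noise level at which the normalized data cease to be informative. For attack-free data, we give a formula for $r$ and an efficient test that succeeds whenever $\eta<r/20$. When $\ell$ sensors may be poisoned, exhaustive search still succeeds at that level. We give an efficient test that either proves that an attack occurred or succeeds whenever $\eta\log(1/\eta)<c_m r^{m+1}$. Under the Almost-Exponential Time Hypothesis, with $\ell$ part of the input, no efficient test has a smaller exponent, even for real systems with distinct eigenvalues. In this setting, the possibility of poisoning therefore multiplies by $m+1$ the signal-to-noise ratio, in decibels, that efficient assessment needs in the worst case.

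## I. Introduction

Sparse observability measures how many sensor attacks a linear system can withstand. In particular, the state can be reconstructed under $\ell$ attacks exactly when the system stays observable after any $2\ell$ sensors are deleted [2], [3]. Checking this property from a model is coNP-hard in general, but takes polynomial time when all eigenvalues have geometric multiplicity one [4], [5].

Shinohara, Johansson, and Sandberg [1] asked how to certify the property from data, in the informativity framework of [6]. They treat attack-free and poisoned data, assuming noiseless records and a trusted state trajectory. Under the same spectral condition, both scenarios take polynomial time. If the record shows no sign of an attack, allowing for $\ell$ poisoned sensors simply lowers the certified index by $\ell$. Noise and unmeasured states are left open.

Informativity of noisy data for observability is studied in [7]. The paper [8] introduces a distance to non-informativity and searches for it by alternating minimization. Both use state data. In the model-based setting, optimal sensor attacks on a Kalman filter are hard to approximate within any constant factor [9]. Gaps between what data permit and what efficient algorithms achieve are also familiar in statistics [10]. We know of no earlier result that identifies such a gap for resilience assessment.

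We show that, with noise and without state data, the two scenarios of [1] have different computational limits. We consider $m$ output trajectories of a stable system of known order, Hankel-norm noise $\eta$, and complex-coefficient models. Let $r$ be the critical noise level. With efficiency understood as in the abstract, our results are the following.

1. For attack-free data, we characterize $r$ exactly and give an efficient test that certifies whenever $\eta<r/20$. No spectral condition is needed.
2. For poisoned data, we give an efficient test that raises an alarm if no attack-free explanation exists. Otherwise, it certifies whenever $\eta\le 1/2$ and $\eta\log(1/\eta)<c_mr^{m+1}$. The constant depends only on $m$.
3. Under the Almost-Exponential Time Hypothesis, and with $\ell$ part of the input, the exponent $m+1$ is optimal for every $m$. Exhaustive search has exponent one, so the loss is purely computational.

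The upper bound uses the matrix corona theorem [13], [14]. The connection between corona theorems and exact observability is due to Fuhrmann [15]. The lower bound combines the hardness of densest subgraph [17] with the idea behind Szegő's prediction-error formula. Treil's examples [16] showed earlier that the corona exponent must grow with the matrix size.

Section II sets up the problem. Sections III and IV treat attack-free and poisoned data, respectively. Section V gives an example, and Section VI concludes.

*Notation.* We write $[p]=\{1,\dots,p\}$. A subscript $\Gamma\subseteq[p]$ selects rows, and a vector is $\varrho$-sparse if it has at most $\varrho$ nonzero entries. The $j$th largest singular value is $s_j$. The orthogonal projector onto the span of $w$ is $P_w$, with $P_0=0$. Sequences are indexed by $t\ge0$ and carry the $\ell^2$ norm, and $(\sigma x)(t)=x(t+1)$. The variable $\zeta$ ranges over the unit circle, whose measure is normalized to one. The Hardy spaces of the disk are $\mathcal H^2$ and $\mathcal H^\infty$, and $P_-$ projects $L^2$ onto $\mathcal H^2_-=L^2\ominus\mathcal H^2$.

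## II. Problem Formulation

### A. System Model

Consider

$$x(t+1)=\bar Ax(t),\qquad y(t)=\bar Cx(t)+e(t)+a(t),$$

with $n$ states, $p$ scalar sensors, noise $e$, and attack $a$. The order $n$ is known. The matrices are unknown, and $\bar A$ is Schur stable. The attack is arbitrary on a fixed unknown set of at most $\ell$ sensors and vanishes elsewhere.

The system is run from $m$ unknown initial states, the columns of $\bar B$. Its nominal response is $\bar g(t)=\bar C\bar A^t\bar B$. Equivalently, $\bar g$ is the impulse response of a plant with $m$ inputs. The setting of [1] has one trajectory.

### B. Data Model

For a matrix sequence $g$, define the Hankel operator

$$(H(g)u)(t)=\sum_{s\ge0}g(t+s)u(s).$$

Write $\|g\|_H$, $s_j(g)$, and $\deg g$ for its norm, singular values, and rank. Note that $\|g\|_H\le\sum_t\|g(t)\|$. Let $\mathcal G_n$ be the set of responses $CA^tB$ with complex matrices and Schur stable $A$ of size $n$.

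The record consists of $p\times m$ matrices $Y(0),\dots,Y(T-1)$, extended by zero and scaled so that $\|Y\|_H\le1$. On the unattacked rows, $Y$ is within $\eta$ of $\bar g$ in Hankel norm. Thus $\eta$ accounts for both the noise and the unrecorded tail of the response.

The set $\Sigma_{\ell,\eta}$ of consistent systems contains every stable $n$-state triple $(A,B,C)$ whose response $g$ satisfies

$$\|Y_S-g_S\|_H\le\eta\quad\text{for some }S\subseteq[p]\text{ with }|S|=p-\ell .$$

Allowing complex coefficients enlarges this set, so our certificates remain valid for real plants.

A *symbol* of $g$ is a function $\Phi\in L^\infty$ whose Fourier coefficient at $\zeta^{-t-1}$ is $g(t)$. Then $H(g)$ is identified with the map $u\mapsto P_-(\Phi u)$ on $\mathcal H^2$. We use four classical facts [11], [12].

- **(H1)** A bounded $H(g)$ has rank at most $n$ if and only if $g\in\mathcal G_n$ (Kronecker).
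- **(H2)** The norm $\|g\|_H$ is the minimum of $\|\Phi\|_\infty$ over the symbols of $g$ (Nehari).
- **(H3)** If $\deg g<\infty$, then $\min_{g'\in\mathcal G_k}\|g-g'\|_H=s_{k+1}(g)$ (Adamjan–Arov–Krein).
- **(H4)** If $\deg g<\infty$, then $\ker H(g)=\Theta\mathcal H^2$ for a rational inner $m\times m$ matrix $\Theta$ (Beurling–Lax). For any square rational $\Theta\in\mathcal H^\infty$ that is invertible on the circle, the codimension of $\Theta\mathcal H^2$ is the number of zeros of $\det\Theta$ in the disk.

### C. Sparse Observability

A pair $(A,C)$ is *$\varrho$-sparse observable* if it remains observable after any $\varrho$ sensors are deleted. By the PBH test, this fails exactly when $Cx$ is $\varrho$-sparse for some eigenvector $x$ of $A$. Throughout, $\ell+\varrho<p$.

**Definition 1.** The *informativity radius* $r_{\ell,\varrho}(Y)$ is the infimum of all $\eta$ for which $\Sigma_{\ell,\eta}$ contains a system that is not $\varrho$-sparse observable.

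The true system belongs to $\Sigma_{\ell,\eta}$. Hence the data are informative, in the sense of [1], if $\eta<r_{\ell,\varrho}(Y)$, and are not informative if $\eta>r_{\ell,\varrho}(Y)$.

**Lemma 1.** The radius $r_{\ell,\varrho}(Y)$ is the infimum of $\|Y_S-g_S\|_H$ over $g\in\mathcal G_n$ and $\Gamma\subseteq S$ with $|S|=p-\ell$, $|\Gamma|=p-\ell-\varrho$, and $\deg g_\Gamma<n$. Consequently,

$$r_{\ell,\varrho}(Y)=\min_{|S|=p-\ell}r_{0,\varrho}(Y_S),\tag{1}$$

$$\min_{|\Gamma|=p-\ell-\varrho}s_n(Y_\Gamma)\le r_{\ell,\varrho}(Y)\le r_{0,\ell+\varrho}(Y)\le s_n(Y).\tag{2}$$

The first inequality is an equality when $\varrho=0$.

*Proof.* If $(A,C_{\Gamma'})$ is unobservable and $|\Gamma'|=p-\varrho$, take $\Gamma\subseteq\Gamma'\cap S$.

Conversely, given $g$, $S$, and $\Gamma$, set the rows of $g$ outside $S$ to zero and let $\Gamma'=\Gamma\cup([p]\setminus S)$. Then $\deg g_{\Gamma'}<n$. If $\deg g=n$, an $n$-state realization is reachable, so $(A,C_{\Gamma'})$ is unobservable. If $\deg g<n$, add unobservable states to a minimal realization. The remaining claims follow from this description and (H3). ∎

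### D. Problem of Interest

A *test* receives $(Y,n,\ell,\varrho,\eta)$, with rational real and imaginary parts, and may issue a certificate. It is *sound* if it certifies only when $r_{\ell,\varrho}(Y)>\eta$. It is *efficient* if, for fixed $m$, its running time is polynomial in the input length and $1/\eta$.

Call a record *unsuspicious* if $s_{n+1}(Y)\le\eta$. By (H3), this means that it has an attack-free explanation. Any other record proves that an attack occurred.

**Definition 2.** A test has *exponent* $\alpha$ if there are constants $c>0$ and $b\ge0$ such that it certifies every unsuspicious record with

$$\eta\le c\,(pT)^{-b}\,r_{\ell,\varrho}(Y)^\alpha .$$

We seek the best exponent of an efficient sound test. Our algorithms have $b=0$, while the lower bound permits any $b$.

## III. Resilience Assessment from Attack-free Data

In this section, $\ell=0$ and $H=H(Y)$.

### A. Necessary and Sufficient Condition

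For $|z|<1$, define the isometry $V_z:\mathbb C^p\to\ell^2(\mathbb C^p)$ and the function $\psi$ by

$$(V_zv)(t)=\sqrt{1-|z|^2}\,z^tv,\qquad \psi(w)=s_n\big((I-P_w)H\big).$$

Let $\beta_z=(\zeta-z)/(1-\bar z\zeta)$. For an orthogonal projector $\Pi$ on $\mathbb C^p$, put $\Theta=I-\Pi+\beta_z\Pi$. Every $g$ with symbol $\Phi$ satisfies

$$\|P_-(\Theta\Phi u)\|=\|(I-V_z\Pi V_z^*)H(g)u\|,\qquad u\in\mathcal H^2.\tag{3}$$

Indeed, $P_-(\Theta\Phi u)=P_-(\Theta P_-(\Phi u))$. The space $\mathcal H^2_-$ is the orthogonal sum of $\Theta^*\mathcal H^2_-$ and $\{v/(\zeta-z):v\in\operatorname{ran}\Pi\}=\operatorname{ran}V_z\Pi$. The map $y\mapsto P_-(\Theta y)$ is isometric on the first summand and zero on the second.

**Theorem 1.** For every record,

$$r_{0,\varrho}(Y)=\inf\{\psi(V_zv):\ |z|<1,\ v\text{ is }\varrho\text{-sparse}\}.$$

*Proof.* Suppose that a system with response $g$ has an eigenvector $x$, with eigenvalue $z$, such that $v=Cx$ is $\varrho$-sparse. Put $w=V_zv$. The observability operator $O$ satisfies $(I-P_w)Ox=0$. Since $H(g)$ factors through $O$, the operator $(I-P_w)H(g)$ has rank less than $n$. Hence $\psi(w)\le\|Y-g\|_H$.

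Conversely, let $w=V_zv$ with $v$ $\varrho$-sparse. The case $v=0$ follows from (2). Otherwise, take $\Pi=P_v$ in (3), and let $\Phi$ be a symbol of $Y$. The Hankel operator with symbol $\Theta\Phi$ has $n$th singular value $\psi(w)$. By (H2) and (H3), there is $\Delta$ with $\|\Delta\|_\infty=\psi(w)$ such that $\Theta\Phi-\Delta$ is a symbol of some $g'\in\mathcal G_{n-1}$.

Let $g$ have symbol $\Phi-\Theta^*\Delta$, so that $\|Y-g\|_H\le\psi(w)$. By (3), $(I-P_w)H(g)$ has rank less than $n$, so $g\in\mathcal G_n$. Multiplication by $\Theta$ does not change the rows outside the support of $v$. On those rows $g=g'$, and Lemma 1 gives $r_{0,\varrho}(Y)\le\psi(w)$. ∎

### B. Complexity and Polynomial-Time Algorithm

Theorem 1 still involves exponentially many supports. The next lemma confines the search to an ellipsoid of small volume and shows that a coarse search suffices. Define

$$W=\Big(I+\frac{HH^*}{4\eta^2}\Big)^{-1},\qquad W_z=V_z^*WV_z .$$

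**Lemma 2.** Let $0<\eta\le1/2$.

1. For all $|z|<1$, we have $\eta^2I\preceq W_z\preceq I$ and $\det W_z\ge\eta^{2m}$.
2. If $\psi(w)\le2\eta$ and $w^*Ww=1$, then $\psi(w')\le2\eta(1+\sqrt2\,\|w-w'\|)$ for every $w'$.

*Proof.* 1) Put $K=H/(2\eta)$. Then $1+\|K\|^2\le\eta^{-2}$, which gives the first claim. Let $J$ be multiplication by $\beta_z$ on $\mathcal H^2(\mathbb C^m)$. Identity (3) with $\Pi=I$ gives $K^*(I-V_zV_z^*)K=J^*K^*KJ$. Using $W=I-K(I+K^*K)^{-1}K^*$ and Sylvester's determinant identity for finite-rank operators, we obtain

$$\det W_z=\frac{\det(I+J^*K^*KJ)}{\det(I+K^*K)} .$$

The isometry $J$ has range of codimension $m$, so interlacing gives $s_j(KJ)\ge s_{j+m}(K)$. The ratio is therefore at least $(1+\|K\|^2)^{-m}\ge\eta^{2m}$.

2) Let $L$ be a best approximation of $(I-P_w)H$ of rank at most $n-1$, and let $H_1=L+P_wH$. Then $\|H-H_1\|\le2\eta$. If $\operatorname{rank}H_1<n$, then $\psi(w')\le s_n(H)\le2\eta$. Otherwise $w\in\operatorname{ran}H_1$. With $u=H_1^\dagger w$,

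$$1=w^*Ww=\min_{u'}\big(\|w-Hu'\|^2+4\eta^2\|u'\|^2\big)\le8\eta^2\|u\|^2 .$$

Now write

$$H=H_1(I-P_u)+\frac{w'u^*}{\|u\|^2}+\frac{(w-w')u^*}{\|u\|^2}+(H-H_1).$$

The first term has rank $n-1$, because $u\perp\ker H_1$. The second is annihilated by $I-P_{w'}$. The last two have total norm at most $2\sqrt2\,\eta\|w-w'\|+2\eta$. ∎

**Algorithm 1** (test for attack-free data).

1. If $\eta\ge1/20$, decline. Otherwise, start a list with $w=0$.
2. For each $z\in\frac{\eta^3}{4T}(\mathbb Z+i\mathbb Z)$ with $|z|<1$, do the following.
   - Find orthonormal eigenvectors of $W_z$ for its eigenvalues below $1/4$. Let $k$ be their number.
   - Enumerate their combinations $c$ with coefficients in $k^{-1/2}(\mathbb Z+i\mathbb Z)$ and $c^*W_zc\le4$. If $k=0$, take only $c=0$.
   - For each $c$, keep its $\varrho$ entries of largest modulus and set the others to zero, obtaining $v'$. Add $V_zv'$ to the list.
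3. Certify if $\psi(w)>17\eta$ for every listed $w$.

**Theorem 2.** For $\ell=0$, Algorithm 1 is sound and certifies whenever $r_{0,\varrho}(Y)>20\eta$. Its running time is $\eta^{-O(m)}$ times a polynomial in the input length.

*Proof.* If $r_{0,\varrho}(Y)>20\eta$, then $\eta<1/20$ by (2), and Theorem 1 shows that the algorithm certifies.

For soundness, suppose $r_{0,\varrho}(Y)\le\eta<1/20$. Choose $w=V_zv$ with $v$ $\varrho$-sparse and $\psi(w)\le3\eta/2$.

Suppose first that $v=0$ or $1-|z|^2<\eta^2/T$. The range of $H$ is supported on $t<T$, and $1-|z|^{2T}\le T(1-|z|^2)$. Hence $\|P_wH\|\le\eta$, so $\psi(0)\le5\eta/2$ and the algorithm declines.

Otherwise, $1-|z|\ge\eta^2/(2T)$. The nearest grid point $z'$ lies in the disk and satisfies

$$\|P_{V_zv}-P_{V_{z'}v}\|=\frac{|z-z'|}{|1-\bar zz'|}\le\frac\eta2 .$$

Thus $\psi(V_{z'}v)\le2\eta$. Scale $v$ so that $v^*W_{z'}v=1$. Its component orthogonal to the $k$ selected eigenvectors has norm at most $2$. Rounding the other component to the lattice moves it by at most $1/\sqrt2$. This gives an enumerated $c$ with $\|v-c\|\le3/\sqrt2$.

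Since $v'$ is a nearest $\varrho$-sparse vector to $c$, we have $\|v-v'\|\le3\sqrt2$. Lemma 2 yields $\psi(V_{z'}v')\le14\eta$, and the algorithm declines.

It remains to bound the running time. There are $O(T^2\eta^{-6})$ grid points. At each, the product of the $k$ small eigenvalues is at least $\eta^{2m}$, so $2^k\le\eta^{-m}$. The lattice cubes around the enumerated points have volume $k^{-k}$ and lie in the ellipsoid $c^*W_zc\le9$ of complex dimension $k$. Their number is at most

$$\frac{(9\pi)^kk^k}{k!}\,\eta^{-2m}\le(9\pi e)^k\eta^{-2m}\le\eta^{-9m}.$$

They can be listed coordinate by coordinate. Since $H$ has at most $T$ nonzero block rows and columns, all computations involve matrices of polynomial size. The margins in $14<17<20$ absorb inverse-polynomial errors in the eigenvalue computations. ∎

## IV. Resilience Assessment from Poisoned Data

By (1), running Algorithm 1 on all $\binom p\ell$ subrecords gives a sound test that certifies whenever $r_{\ell,\varrho}(Y)>20\eta$. We now determine what is lost when this enumeration is unavailable.

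### A. Polynomial-Time Algorithm

We use the following form of the matrix corona theorem [13], [14]. There is $C_m\ge1$, depending only on $m$, with this property. If $F\in\mathcal H^\infty$ has $m$ columns and $\gamma^2I\preceq F(z)^*F(z)\preceq I$ throughout the disk, where $0<\gamma\le1/2$, then $F$ has a left inverse in $\mathcal H^\infty$ of norm at most $C_m\gamma^{-m-1}\log(1/\gamma)$.

For $0<\eta\le1/2$, set

$$\gamma=\big(4C_m\,\eta\log(1/\eta)\big)^{1/(m+1)},$$

and note that $\gamma\ge\eta$. The next lemma shows that if some sensors nearly lose a state, then a mode can be hidden from them exactly while *all* sensors change little.

**Lemma 3.** Let $g\in\mathcal G_n$ satisfy $\|g\|_H\le2$ and $s_n(g_\Gamma)\le2\eta$. If $\gamma\le1/6$, there is $g'\in\mathcal G_n$ with $\deg g'_\Gamma<n$ and $\|g-g'\|_H\le18\gamma$.

*Proof.* We may assume $\deg g=n$. Take a symbol $\Phi$ with $\|\Phi\|_\infty\le2$, and take $\Theta$ from (H4). Then $N=\Phi\Theta\in\mathcal H^\infty$, and the stacked matrix $F=[\Theta;N_\Gamma]/\sqrt5$ has norm at most one.

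Suppose $F(z)^*F(z)\succeq\gamma^2I$ throughout the disk, and let $[Q_0\ Q_1]$ be the corona left inverse. For $u\in\mathcal H^2\ominus\Theta\mathcal H^2$ we have $\Theta^*u\in\mathcal H^2_-$, and so

$$\sqrt5\,\Theta^*u=P_-(Q_0u+Q_1\Phi_\Gamma u)=P_-\big(Q_1H(g_\Gamma)u\big).$$

These $u$ form an $n$-dimensional space. Hence

$$s_n(g_\Gamma)\ge\frac{\gamma^{m+1}}{C_m\log(1/\gamma)}\ge4\eta,$$

a contradiction. There are therefore $|z|<1$ and a unit vector $c$ with $\|\Theta(z)c\|\le3\gamma$ and $\|N_\Gamma(z)c\|\le3\gamma$.

Let $E$ be the coordinate projector onto $\Gamma$, and set

$$\Theta'=\Theta-\Theta(z)cc^*,\qquad N'=N-EN(z)cc^* .$$

On the circle, every matrix on the segment from $\Theta$ to $\Theta'$ has an inverse of norm at most $2$. By the argument principle and (H4), $\Theta'\mathcal H^2$ has codimension $n$.

Let $g'$ have symbol $\Phi'=N'\Theta'^{-1}$. Then $H(g')$ vanishes on $\Theta'\mathcal H^2$, so $g'\in\mathcal G_n$. Since $\Theta'(z)c=0$, the function $u_0=\Theta'c/(\zeta-z)$ belongs to $\mathcal H^2\setminus\Theta'\mathcal H^2$. Since $N'_\Gamma(z)c=0$, we also have $\Phi'_\Gamma u_0\in\mathcal H^2$. Thus $\deg g'_\Gamma<n$. Finally,

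$$\|\Phi'-\Phi\|_\infty=\big\|(\Phi\Theta(z)-EN(z))cc^*\Theta'^{-1}\big\|_\infty\le18\gamma .\qquad∎$$

**Algorithm 2** (test for poisoned data).

1. If $s_{n+1}(Y)>\eta$, raise an alarm and stop. If $\eta>1/2$, decline.
2. Choose a rational $\eta'\in[19\gamma,20\gamma]$.
3. Run Algorithm 1 with index $\ell+\varrho$ and noise level $\eta'$.

**Theorem 3.** Algorithm 2 is sound and efficient. It raises an alarm exactly when the record has no attack-free explanation. There is $c_m>0$, depending only on $m$, such that it certifies every unsuspicious record with $\eta\le1/2$ and

$$\eta\log(1/\eta)<c_m\,r_{\ell,\varrho}(Y)^{m+1}.$$

*Proof.* The alarm condition is decided exactly from the inertia of the finite rational part of $H(Y)^*H(Y)-\eta^2I$. Its meaning follows from (H3), and efficiency follows from Theorem 2.

Suppose the record is unsuspicious and $r_{\ell,\varrho}(Y)\le\eta\le1/2$. Choose $g\in\mathcal G_n$ within $\eta$ of $Y$. By (2), some $\Gamma$ of size $p-\ell-\varrho$ has $s_n(g_\Gamma)\le2\eta$. If $\gamma\le1/6$, Lemmas 1 and 3 give

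$$r_{0,\ell+\varrho}(Y)\le\eta+18\gamma\le\eta'.$$

If $\gamma>1/6$, then $r_{0,\ell+\varrho}(Y)\le1<\eta'$. In both cases Algorithm 1 declines, which proves soundness.

Take $c_m=400^{-m-1}/(4C_m)$. The stated condition then gives $r_{\ell,\varrho}(Y)>400\gamma\ge20\eta'$. By (2) and Theorem 2, the algorithm certifies. ∎

### B. Matching Lower Bound

The *Almost-Exponential Time Hypothesis* (Almost-ETH) asserts that 3SAT on $N$ variables has no $O(2^{N^{1-c}})$-time algorithm for any $c>0$. Manurangsi [17, Theorem 1] proves a result that implies the following. Under Almost-ETH, for every constant $\alpha\in(0,1)$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\alpha\binom k2$ edges. Here $k$ is part of the input.

**Theorem 4.** Fix $m\ge1$ and $0<\varepsilon<1/2$. Under Almost-ETH, no efficient algorithm, given $(Y,n,\ell,\eta)$, distinguishes between

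- **(a)** $r_{\ell,2\ell}(Y)\ge\eta^{\frac1{m+1}+\varepsilon}$, and
- **(b)** $r_{\ell,0}(Y)<\eta$.

This holds even if $Y$ is real, $pT\le\eta^{-\varepsilon}$, and the algorithm is also given a real stable $n$-state system with distinct eigenvalues whose response is within $\eta$ of $Y$ on all sensors.

In case (a), the data guarantee the $2\ell$-sparse observability needed for secure estimation, with a wide noise margin. In case (b), they do not even guarantee observability.

The proof uses a ring of $m$ delay lines, each followed by an attenuation $\delta$. Most states are visible at level $\delta$. One state can travel around the ring and be seen only at level about $\delta^{m+1}$, provided that the trusted sensors cover few frequencies. Three lemmas prepare the construction.

**Lemma 4.** Fix a rational $\theta\in(0,1/2)$. Given sets $U_1,\dots,U_{p_0}\subseteq[M]$ and $q\le p_0$, no polynomial-time algorithm distinguishes the following cases under Almost-ETH.

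- *Small union:* some $q$ of the sets cover at most $\theta M$ points.
- *Large union:* every $q$ of the sets cover at least $(1-\theta)M$ points.

*Proof.* Take a graph on $N$ vertices, $2\le k\le N$, and $\alpha=\theta^4/8$. Put $q=\binom k2$. We may assume that there are at least $q$ edges. Choose a prime $P\ge N/\theta$ with $P=O(N/\theta)$, and use the ground set $\mathbb F_P^2$. For a vertex $v\in[N]$, let

$$D_v=\{(a,b):\ (av+b)\bmod P<\lfloor\theta P/k\rfloor\}.$$

These events are pairwise independent, with a common probability in $[\theta/(2k),\theta/k]$. Assign the set $D_u\cup D_v$ to each edge $\{u,v\}$.

The edges of a $k$-clique cover a fraction at most $\theta$. In the other case, any $q$ edges span $k'\ge k$ vertices, and averaging over $k$-subsets gives $q\le\alpha\binom{k'}2$. Hence $k'\ge2k/\theta^2$. By Chebyshev's inequality, the uncovered fraction is at most $2k/(\theta k')\le\theta$. ∎

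Identify $a\in[M]$ with the frequency band

$$\{e^{i\omega}:(a-1)\pi/M\le|\omega|\le a\pi/M\},$$

which has measure $1/M$. For $U\subseteq[M]$, let $U^+$ consist of $U$ and its neighboring bands.

**Lemma 5.** Let $0<\tau\le1/2$. There is $d=O(M^2\log(M/\tau))$ with the following properties.

1. For each $U\subseteq[M]$, one can compute in polynomial time a polynomial $h_U$ with rational coefficients, degree at most $d$, and $h_U(0)=0$. It satisfies $|h_U|\le1$ on the circle, $|h_U|\ge1/2$ on $U$, and $|h_U|\le\tau$ outside $U^+$.
2. If $|\bigcup_{i\in\mathcal I}U_i|\le\theta M$, there is a polynomial $Q$ of degree at most $d$ such that
$$Q(0)=1,\qquad\|Q\|_\infty\le\Lambda,\qquad\|h_{U_i}Q\|_\infty\le\tau\Lambda\quad(i\in\mathcal I),$$
where $\Lambda=3\tau^{-5\theta}$.

*Proof.* 1) Take the indicator of the points within angular distance $\pi/(2M)$ of $U$. Convolve it with the probability density proportional to $\cos^{2s}(\omega/2)$. The mass of this density outside $|\omega|\le\pi/(2M)$ is at most $(2s+1)e^{-s\pi^2/(16M^2)}$. This is at most $\tau/2$ for some $s=O(M^2\log(M/\tau))$. Multiply the convolution by $\frac34\zeta^{s+1}$ and round its nonzero coefficients, which are real, with total error at most $\tau/8$. The result has the stated properties with $d=2s+1$.

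2) Let $U$ be the union, and let $U'$ be the complement of $U^{++}$. Then $|h_{U'}|\le\tau$ on $U^+$, and $|h_{U'}|\ge1/2$ outside a set of measure at most $5\theta$. By the Fejér–Riesz theorem,

$$|h_{U'}|^2+\tau^2=|F|^2$$

for a polynomial $F$ of degree at most $d$ with no zeros in the closed disk. Since $\log|F(0)|=\int\log|F|$, we have $|F(0)|\ge\tau^{5\theta}/2$.

Take $Q=F/F(0)$. We have $|F|\le\sqrt2$ everywhere and $|F|\le\sqrt2\,\tau$ on $U^+$, while $|h_{U_i}|\le\tau$ outside $U^+$. The bounds follow. ∎

The last lemma works in the opposite direction: filters that cover most frequencies reveal the final sample of a signal.

**Lemma 6.** Let $h$ be a column of polynomials of degree at most $d'$, with Euclidean norm $|h|\le1$ on the circle. Suppose $|h|^2\ge\kappa>0$ outside a set of measure at most $\mu$. Let $0<\tau<1$, $K\ge\kappa^{-1}\log(1/\tau)$ be an integer, and $\nu\ge Kd'$. Then every $x\in\ell^2$ satisfies

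$$|x(\nu)|\le\tau^{-\mu}\big(K\|h(\sigma)x\|+K\|\sigma^{\nu+1}x\|+\tau\|x\|\big).$$

*Proof.* We may let $\mu$ be the exact measure of the exceptional set. Let $Q$ be the outer function with modulus $\tau^{1-\mu}$ on that set and $\tau^{-\mu}$ elsewhere. Since $\int\log|Q|=0$, we can normalize it so that $Q(0)=1$.

Define the row $c=h^*\sum_{k<K}(1-|h|^2)^k$. It satisfies $|c|\le K$, has no frequencies below $-Kd'$, and obeys $ch+(1-|h|^2)^K=1$. With $f=\sum_{s=0}^\nu x(\nu-s)\zeta^s$,

$$x(\nu)=\int Qf=\int Qc\,hf+\int Q(1-|h|^2)^Kf .$$

Since $|Q|(1-|h|^2)^K\le\tau^{1-\mu}$, the last integral has modulus at most $\tau^{1-\mu}\|x\|$.

Only the coefficients of $hf$ with indices $0,\dots,\nu$ contribute to the other integral. In reverse order, they form $h(\sigma)x'$, where $x'$ is $x$ truncated after time $\nu$. Their norm is at most $\|h(\sigma)x\|+\|\sigma^{\nu+1}x\|$. The Cauchy–Schwarz inequality completes the proof. ∎

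*Proof of Theorem 4.* Choose a rational $\theta\in(0,1/(20m))$ such that

$$\frac{1/(m+1)+3\theta}{1-6m\theta}\le\frac1{m+1}+\varepsilon .\tag{4}$$

Take an instance of Lemma 4 of size $N\ge\max(M,p_0,2)$. Set

$$\delta=N^{-J},\qquad\tau=\delta^{m+1},\qquad\eta=\tau^{1-6m\theta},$$

where $J$ is a large integer constant, chosen last, with $J\theta$ an integer.

Write $a\lesssim b$ if $a\le(N\log(1/\delta))^cb$ for a constant $c$ depending only on $m$ and $\theta$. For large $J$, each such factor is smaller than any prescribed positive power of $1/\delta$.

**Step 1: The plant.** Let $h_i=h_{U_i}$, and choose an integer $K$ between $16q\theta^{-2}\log(1/\tau)$ and twice that value. Put

$$\nu=K(d+1),\qquad L_j=(\nu+1)^j,\qquad n_j=L_j-L_{j-1}=\nu L_{j-1}.$$

Consider scalar signals $x_1,\dots,x_m$, with $x_0$ another name for $x_m$, that obey

$$x_j(t+n_j)=\delta x_{j-1}(t),\qquad j\in[m].\tag{5}$$

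The state at time $t$ consists of the values $x_j(t+a)$ with $0\le a<n_j$, so $n=L_m-1$. The matrix $A$ is a cyclic permutation in which $m$ of the unit weights are replaced by $\delta$. Its characteristic polynomial is $\lambda^n-\delta^m$, so it is stable and has distinct eigenvalues.

Let the columns of $B$ be the unit vectors at the positions $a=n_j-1$. The Lyapunov equation shows that the reachability Gramian is $(1-\delta^2)^{-1}I$. Thus, for any output matrix $C'$,

$$s_n(C'A^tB)=(1-\delta^2)^{-1/2}\min_{\|\xi\|=1}\|(C'A^t\xi)_{t\ge0}\|.\tag{6}$$

Put $R=mp_0$ and $\ell=(p_0-q)R$. We use two kinds of sensors, each a linear function of the state.

- *Band sensors:* for $i\in[p_0]$ and $k\in[R]$, the output
$$\sum_{j=1}^m(k/R)^{j-1}h_i(\sigma^{L_{j-1}})x_j .$$
- *Weak sensors:* for each $0\le j<m$, there are $3\ell+1$ copies of the output $\delta\sigma^{L_j}x_j$.

By (5), the norm of a trajectory $(x_1,\dots,x_m)$ is at most twice that of its initial state. Hence the output matrix satisfies $\|C\|\le2\sqrt{mp}$. Let $g(t)=CA^tB/(4mnp)$. Since $\|A\|\le1$ and $A^n=\delta^mI$, we have $\sum_t\|g(t)\|\le1$.

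Let $Y$ consist of the first $T=2n$ samples of $g$. Then

$$\|Y\|_H\le1,\qquad\|Y-g\|_H\le\delta^{2m}\le\tau\le\eta .\tag{7}$$

The construction takes polynomial time, and $1/\eta$ is polynomial in $N$. Moreover, $K,n,p,T\lesssim1$, so $pT\le\eta^{-\varepsilon}$ for large $J$. The scaling by $4mnp$ is absorbed in $\lesssim$ below.

**Step 2: A small union gives (b).** Let $\mathcal I$ index $q$ sets with a small union. Let $S$ contain all weak sensors and the band sensors with $i\in\mathcal I$. Then $|S|=p-\ell$.

Take $Q=\sum_sQ_s\zeta^s$ from Lemma 5. Define $\phi(\nu-s)=Q_s$, with $\phi$ zero elsewhere. Then

$$\phi(\nu)=1,\qquad\phi(0)=0,\qquad\|\phi\|\le\Lambda,\qquad\|h_i(\sigma)\phi\|\le\tau\Lambda\quad(i\in\mathcal I).$$

Let $\xi_0$ be the unit impulse at $t=0$. For $j\in[m]$, define

$$\xi_j(aL_{j-1}+b)=\delta\,\phi(a)\,\xi_{j-1}(b),\qquad a\ge0,\quad 0\le b<L_{j-1}.$$

The sequence $\xi_j$ is supported on $t<L_j$. For $i\in\mathcal I$, its product form gives

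$$\sigma^{n_j}\xi_j=\delta\xi_{j-1},\qquad\|\xi_j\|\le(\delta\Lambda)^j,\qquad\|h_i(\sigma^{L_{j-1}})\xi_j\|\le\tau\Lambda^m .$$

Put $\tilde x_j=\xi_j$ for $1\le j<m$, and $\tilde x_0=\tilde x_m=\xi_0+\xi_m$. On $\tilde x$, the sensors in $S$ behave as follows.

- The weak sensors with $j\ge1$ vanish.
- Those with $j=0$ have output norm at most $\delta\|\xi_m\|\le\tau\Lambda^m$.
- The band sensors do not see $\xi_0$, because $h_i(0)=0$. Their output norms are at most $m\tau\Lambda^m$.

The signals $\tilde x$ satisfy (5), apart from a residual $-\delta\xi_m$ in the equation for $j=1$. Let $x$ be the exact trajectory with the same initial state. Then

$$\|x-\tilde x\|\le\delta\|x-\tilde x\|+\delta\|\xi_m\|,$$

so $\|x-\tilde x\|\le2\tau\Lambda^m$. The initial state has norm at least $|\tilde x_m(0)|=1$. By (2), (6), and (7),

$$r_{\ell,0}(Y)\le s_n(g_S)+\tau\lesssim\tau^{1-5m\theta}.$$

For large $J$, this gives $r_{\ell,0}(Y)<\eta$.

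**Step 3: A large union gives (a).** Let $|S|=p-\ell$. Let $g'$ be the response of a stable $n$-state system $(A',B',C')$ that is not $2\ell$-sparse observable. It has an eigenvector $x'$, with eigenvalue $z$, such that $C'x'$ is $2\ell$-sparse. We construct a filter $\mathcal F$ on the outputs in $S$ that annihilates this mode.

First, for each $0\le j<m$, the filter keeps one copy of the $j$th weak sensor that lies in $S$ and outside the support of $C'x'$. Such a copy exists because there are $3\ell+1$ copies.

Second, $S$ contains at least $qR$ band sensors. Since $(q-1)R+(m-1)p_0<qR$, there is a set $\mathcal I$ of $q$ indices that each have at least $m$ band sensors in $S$. For each $i\in\mathcal I$, invert the corresponding $m\times m$ Vandermonde matrix, whose inverse has norm $\lesssim1$. On our plant, the resulting combinations are $h_i(\sigma^{L_{j-1}})x_j$ for $j\in[m]$. To the $j$th combination, apply

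$$\frac{\sigma^{L_{j-1}}-z^{L_{j-1}}}{2\sqrt q}.$$

The filter $\mathcal F$ is a matrix polynomial in $\sigma$ of norm $\lesssim1$, and $H(\mathcal Ff)=\mathcal FH(f)$ for every response $f$. By construction, $x'$ is unobservable from the filtered outputs of $(A',C')$. Thus $\deg\mathcal Fg'_S<n$, and

$$s_n(\mathcal Fg_S)\lesssim\|g_S-g'_S\|_H .\tag{8}$$

To bound the left side from below, let $x$ be any trajectory of (5), and let $\Omega$ be the norm of its filtered output. The weak sensors and (5) give

$$\|\sigma^{L_j}x_j\|=\delta\|\sigma^{L_{j-1}}x_{j-1}\|\le\Omega,\qquad j\in[m].\tag{9}$$

Fix $j\in[m]$, write $L=L_{j-1}$, and consider the column

$$h=\Big(\frac{(\zeta-z^L)\,h_i(\zeta)}{2\sqrt q}\Big)_{i\in\mathcal I}.$$

The uncovered bands have measure at most $\theta$, as does the arc $|\zeta-z^L|<\theta$. Hence Lemma 6 applies with $\kappa=\theta^2/(16q)$, $\mu=2\theta$, and $d'=d+1$.

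Apply it to each subsequence $a\mapsto x_j(aL+b)$, where $0\le b<L$. By (5), the value of this subsequence at $a=\nu$ is $\delta x_{j-1}(b)$. Taking the Euclidean norm over $b$ and using (9) gives

$$\delta\Big(\sum_{b<L}|x_{j-1}(b)|^2\Big)^{1/2}\le\tau^{-2\theta}\big(2K\Omega+\tau\|x_j\|\big).$$

The remaining samples of $x_{j-1}$ are controlled by (9), so

$$\delta\|x_{j-1}\|\le(2K+1)\tau^{-2\theta}\Omega+\tau^{1-2\theta}\|x_j\| .$$

Sum over $j$, recalling that $x_0=x_m$. For large $J$ we have $\tau^{1-2\theta}\le\delta/2$, and therefore

$$\delta\tau^{2\theta}\sum_{j=1}^m\|x_j\|\lesssim\Omega .$$

The sum dominates the norm of the initial state. Thus (6) and (8) give $\delta\tau^{2\theta}\lesssim\|g_S-g'_S\|_H$, uniformly in $S$ and $g'$. Using (7) and then (4), we obtain, for large $J$,

$$r_{\ell,2\ell}(Y)\ge\delta\tau^{3\theta}\ge\eta^{\frac1{m+1}+\varepsilon}.$$

An efficient algorithm that separated (a) from (b) would therefore contradict Lemma 4. ∎

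### C. The Optimal Exponent

**Corollary 1.** Fix $m\ge1$.

1. For attack-free data, an efficient sound test has exponent $1$.
2. For poisoned data, a sound test that enumerates sensor subsets has exponent $1$, and an efficient sound test has every exponent $\alpha>m+1$.
3. Under Almost-ETH, with $\ell$ part of the input, no efficient sound test has an exponent $\alpha<m+1$. This holds already for $\varrho=0$, and also for $\varrho=2\ell$.

*Proof.* The first two claims follow from Theorems 2 and 3 and from (1). Suppose a test has exponent $\alpha<m+1$, with constants $c$ and $b$. Choose $\varepsilon$ so small that $\alpha/(m+1)+(\alpha+b)\varepsilon<1$.

The records in Theorem 4 are unsuspicious, and $r_{\ell,\varrho}$ is nonincreasing in $\varrho$. For either value of $\varrho$, the test must therefore certify all sufficiently large instances of case (a). By soundness it certifies no instance of case (b), which contradicts Theorem 4. ∎

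The restriction to unsuspicious records cannot simply be removed from Definition 2. Without it, no finite exponent is attainable.

**Proposition 1.** Let $m=1$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm distinguishes $r_{\ell,0}(Y)\ge\eta^\varepsilon$ from $r_{\ell,0}(Y)<\eta$ on all records with $\Sigma_{\ell,\eta}\neq\emptyset$.

*Proof.* Given a graph on $N$ vertices and $2\le k\le N$, put $n=k+1$, $q=\binom k2$, and $N'=N+n$. Let $\lambda_a=2^{-1/N'}e^{2\pi ia/N'}$ for $a\in[N']$. Each edge $\{a,b\}$ gives a sensor with response $\lambda_a^t+\lambda_b^t$. Add $q$ sensors with response $\sum_{a>N}\lambda_a^t$, and set $\ell=p-q$.

The matrix $(\lambda_a^t)_{a\in[N'],\,t<N'}$ is a Fourier matrix times a diagonal matrix with entries in $[1/2,1]$. Its singular values are at least $\sqrt{N'}/2\ge1$. Thus the degree of any set of sensors is the number of modes they contain, and their nonzero Hankel singular values are at least one. Some $q$ sensors contain fewer than $n$ modes exactly when the graph has a $k$-clique.

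Normalize by a polynomial in $N$, take $\eta=N^{-J}$ with $J$ a large constant, and truncate and round with error below $\eta$. The added sensors show that $\Sigma_{\ell,\eta}\ne\emptyset$. The equality case of (2) completes the reduction. ∎

## V. Illustrative Example

A two-sensor system shows why Algorithm 2 must inflate the noise level. Let $m=1$ and

$$x(t+n)=\delta x(t),\qquad y_1=\sigma x,\qquad y_2=\delta\sigma x,$$

where $2^{1-n}\le\delta<1$. Choose $B$ as in the proof of Theorem 4. For simplicity, evaluate the radii at the untruncated, unscaled response $g$. By (6) and (2),

$$s_n(g_1)=\frac{\delta}{1-\delta^2},\qquad r_{1,0}(g)=s_n(g_2)=\frac{\delta^2}{1-\delta^2}.$$

Now suppose that both sensors are trusted. Hiding a mode from the first costs at least $s_n(g_1)\ge\delta$. For a mode $z$ hidden from the second, put $u=(\sigma-z)y_1/2$ and $\Omega^2=\|u\|^2+\|y_2\|^2$. Use the identity

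$$zx(n)=\delta x(1)-2u(n-1)$$

when $|z|\ge1/2$, and the identity

$$x(n)=z^{n-1}x(1)+2\sum_{k=0}^{n-2}z^ku(n-2-k)$$

when $|z|<1/2$. In both cases $\delta|x(0)|=|x(n)|\le6\Omega$, so $\delta\|x\|\le7\Omega$. The filter has norm at most one, and the argument for (8) gives $r_{0,1}(g)\ge\delta/7$.

For $n=11$ and $\delta=10^{-3}$, attack-free data therefore certify $1$-sparse observability at all noise levels up to $1.4\times10^{-4}$. Subtracting $\ell=1$ from this index, as in the noiseless theory, would suggest that possibly poisoned data still certify observability. In fact, they cease to do so near $10^{-6}$.

## VI. Conclusion

We studied resilience assessment from $m$ noisy output trajectories of a stable system of known order, with Hankel-norm noise and complex-coefficient models. For attack-free data, an efficient test comes within a constant factor of the critical noise level. For possibly poisoned data that show no sign of an attack, efficient tests attain every exponent above $m+1$ and, under Almost-ETH, none below it. Distinct eigenvalues do not remove this gap.

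It remains open whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone, and whether the upper bounds hold for the radius defined by real-coefficient models only.
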